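# Sharp Worst-case Convergence Rates of Averaged Errors in Bayesian Multiple Testing Under Stationary Dependence and Possible Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the posterior probability of the incorrect decision configurations decays almost surely like $e^{-nJ}$. Chandra and Bhattacharya showed that the posterior false discovery and false non-discovery rates of their non-marginal procedure then decay at least as fast. For the averages of these errors over the data they obtained no rate. In this article we find the worst-case rate of the averages, for any number of hypotheses. We assume stationary models, a stationary true process that mixes at a sufficiently fast stretched exponential rate, and a lower tail bound for the marginal likelihood.

For a well specified model with a sufficiently thick prior, the rate is $\exp\{-(1+o(1))\sqrt{Jn\log\log n}\}$. If the model class has Kullback-Leibler divergence rate $h>0$ from the truth, the rate is $(\log n)^{-\lceil J/h\rceil+o(1)}$. The exponent $\lceil J/h\rceil$ becomes $1+J/h$ when the truth and the models are iid. The upper bounds hold outside a set of sample sizes of logarithmic density zero, and this exception cannot be removed. The matching examples bound the sum of the two averaged errors from below, at all large sample sizes and for every non-randomized procedure. We illustrate the slow rates in a covariate selection problem with autoregressive responses.

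## 1 Introduction

The errors of a Bayesian multiple testing procedure may be reported conditionally on the data or averaged over the data. Both kinds have been studied for the non-marginal procedure of Chandra and Bhattacharya (2019). Chandra and Bhattacharya (2020a) treated a fixed number of hypotheses, and Chandra and Bhattacharya (2020b), henceforth CB, let that number grow with the sample size. Building on Shalizi (2009), they bounded the conditional errors by $e^{-n(J-\epsilon)}$, where $J$ is a difference of Kullback-Leibler (KL) divergence rates. For the averaged errors, such as $pBFDR$ and $pBFNR$, they proved only convergence to zero. Both articles point out the lack of a rate.

Exponential bounds on expected posterior probabilities are classical under testing or Hellinger separation conditions (Schwartz, 1965; Walker, 2004). Kleijn and van der Vaart (2006) developed the testing approach under misspecification. KL separation is weaker than these conditions. For iid data, Barron (1988) and Xing and Ranneby (2008) characterized almost sure exponential posterior convergence through tests that err only finitely often under the truth. Their characterizations give no rate for the probability of such an error. Choi and Ramamoorthi (2008) exhibited a consistent posterior that does not converge exponentially. Recently, Mildner (2026) obtained almost sure contraction rates under general dependence and misspecification.

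We ask what almost sure exponential convergence implies about the averaged errors, without any testing, entropy or large deviation condition on the incorrect models. Let $h$ be the KL-divergence rate of the model class from the truth. Under the stationarity, mixing and prior thickness conditions of Section 3, the answer is as follows.

| Setup | Worst-case averaged error |
|---|---|
| $h=0$, marginal likelihood ratio at least $e^{-O(\sqrt n)}$ | $\exp\{-(1+o(1))\sqrt{Jn\log\log n}\}$ |
| $h=0$, ratio at least about $e^{-\rho n^\kappa}$, $\frac12<\kappa<1$ | $\exp\{-(1+o(1))(J/\rho)\,n^{1-\kappa}\log\log n\}$ |
| $h>0$, iid truth and models | $(\log n)^{-1-J/h+o(1)}$ |
| $h>0$, stationary truth and models | $(\log n)^{-\lceil J/h\rceil+o(1)}$ |

Each entry is an upper bound for all sample sizes outside a set of logarithmic density zero. Each is also a lower bound, at all large sample sizes, in an example satisfying the assumptions of CB. Thus their convergence results can be improved to these rates and no further. In particular, any amount of misspecification turns the worst case from a stretched exponential into a power of $\log n$. We are not aware of earlier versions of these bounds, even for iid data.

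The main new tool is a converse Borel-Cantelli lemma for overlapping samples (Lemma S-2). It converts the statement that a test is eventually correct into a bound on an error probability.

## 2 The non-marginal procedure and its averaged errors

The data $\mathbf X_n=(X_1,\dots,X_n)$ come from a process with law $P$. The postulated laws are $P_\theta$, $\theta\in\Theta$, and $\pi$ is the prior. There are hypotheses $H_{0i}$ versus $H_{1i}$, $i\ge1$, about the coordinates of $\theta$. The first $m_n$ are tested, where $m_n\ge2$ is arbitrary. A decision configuration is a binary vector $\mathbf d$, in which $d_i=1$ means that $H_{0i}$ is rejected.

Each index $i$ has a group $G_i\subseteq\{1,\dots,m_n\}$ containing $i$. Let $v_{in}$ be the posterior probability of $H_{1i}$. Let $w_{in}(\mathbf d)$ be the posterior probability that $H_{1i}$ holds and that $d_j$ is correct for all $j\in G_i\setminus\{i\}$. The non-marginal decision $\hat{\mathbf d}$ maximizes
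$$f_{\beta_n}(\mathbf d)=\sum_{i=1}^{m_n}d_i\{w_{in}(\mathbf d)-\beta_n\}.$$
Singleton groups give the additive loss rule of Müller et al. (2004). All our results hold for arbitrary groups.

As in CB, $\mathbf d^t$ is the infinite configuration that minimizes the KL-divergence rate from $P$. We use the same symbol for its first $m_n$ entries. The set of parameters with this configuration is $\Theta^t$, and its complement is $\Theta^{tc}$. We retain two assumptions of CB.

**(A1)** $0<\liminf\beta_n\le\limsup\beta_n<1$.

**(A2)** The first $m_n$ entries of $\mathbf d^t$ include both a zero and a one.

### 2.1 Conditional and averaged error measures

For a non-randomized procedure with output $\mathbf d$, put
$$FDR_{\mathbf X_n}=\frac{\sum_i d_i(1-v_{in})}{1\vee\sum_i d_i},\qquad FNR_{\mathbf X_n}=\frac{\sum_i(1-d_i)v_{in}}{1\vee\sum_i(1-d_i)},$$
$$pBFDR=E[FDR_{\mathbf X_n}\mid \mathbf d\ne\mathbf 0],\qquad pBFNR=E[FNR_{\mathbf X_n}\mid\mathbf d\ne\mathbf 1].$$
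Expectations are under $P$, as in the convergence proofs of CB. An expectation conditional on a null event is taken to be zero. Replacing $v_{in}$ by $w_{in}(\mathbf d)$ gives the modified measures $mFDR_{\mathbf X_n}$, $mFNR_{\mathbf X_n}$, $mpBFDR$ and $mpBFNR$.

For the non-marginal procedure we study
$$\mathcal E_n=\max\{pBFDR,\ mpBFDR,\ pBFNR,\ mpBFNR,\ P(\hat{\mathbf d}\ne\mathbf d^t)\}.$$
Let $W_n$ be the posterior probability of $\Theta^{tc}$. The consistency argument of CB has the following quantitative form.

**Lemma 1.** *Assume (A1), (A2) and $EW_n\to0$. Then $\mathcal E_n\le C\,EW_n$ for all large $n$, where $C$ depends only on $(\beta_n)$.*

Section 3 states our remaining assumptions. Sections 4 and 5 give the upper and lower bounds, Section 6 treats covariate selection, and Section 7 concludes. All proofs are in the supplement.

## 3 Preliminaries on posterior convergence

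Let $p_n$ and $f_{\theta,n}$ be the densities of $\mathbf X_n$ under $P$ and $P_\theta$, with respect to a common measure. Define
$$R_n(\theta)=\frac{f_{\theta,n}(\mathbf X_n)}{p_n(\mathbf X_n)},\qquad Z_n(A)=\int_AR_n\,d\pi,\qquad h(\theta)=-\lim_n\frac1nE\log R_n(\theta).$$
Throughout, the densities are jointly measurable and $h(\theta)$ exists in $[0,\infty]$. Let $h(A)$ be the $\pi$-essential infimum of $h(\theta)$ on $A$. We write
$$h=h(\Theta),\qquad H=h(\Theta^{tc}),\qquad J=H-h,$$
and assume $0<J<\infty$. Note that $W_n=Z_n(\Theta^{tc})/Z_n(\Theta)$.

### 3.1 The conditions used by CB

CB assume conditions (S1)–(S7) of Shalizi (2009). Conditions (S1)–(S3) require the measurability and the limit above, together with $n^{-1}\log R_n(\theta)\to-h(\theta)$ almost surely. Condition (S4) is $\pi(I)<1$, where $I=\{\theta:h(\theta)=\infty\}$. The others ask for sets $\mathcal G_n\to\Theta$ with the following properties.

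**(S5)** $\pi(\mathcal G_n^c)=O(e^{-\varsigma n})$ for some $\varsigma>2h$, the convergence to $h(\theta)$ is uniform on each $\mathcal G_n\setminus I$, and $h(\mathcal G_n)\to h$.

**(S6)** For each $\delta>0$, almost surely $n>\tau(\mathcal G_n,\delta)$ for large $n$. Here $\tau(A,\delta)$ is the last $t$ at which $t^{-1}\log Z_t(A)$ exceeds its limit superior by more than $\delta$.

**(S7)** $h(\mathcal G_n\cap A)\to h(A)$ whenever $\pi(A)>0$.

These conditions serve CB only to obtain exponential posterior convergence from Shalizi's theorems. Mildner (2026) reports errors in that theory, so we assume its conclusion directly, as (C1) below. Our examples satisfy both (C1) and (S1)–(S7), with $\varsigma$ arbitrarily large.

### 3.2 Our assumptions

If $h=0$, fix $\kappa\in[1/2,1)$ and $\rho>0$. If $h>0$, set $\kappa=1$ and $\rho=h$. We call such $(h,J,\kappa,\rho)$ *admissible*. Put $r_n=\rho n^\kappa$ and $L_n=\log\log n$. Let $s_n$ be the positive root of
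$$s_n(s_n+r_n)=HnL_n.\tag{3.1}$$
Then
$$s_n\sim\begin{cases}\sqrt{JnL_n},&\kappa=1/2,\\ (J/\rho)\,n^{1-\kappa}L_n,&1/2<\kappa<1,\\ (1+J/h)L_n,&\kappa=1.\end{cases}$$

**(C1)** Almost surely, $n^{-1}\log Z_n(\Theta)\to-h$ and $n^{-1}\log Z_n(\Theta^{tc})\to-H$.

**(C2)** $P$ and all $P_\theta$ are stationary. The strong mixing coefficients of $P$ satisfy $\alpha(j)=O(\exp(-j^\gamma))$ for some $\gamma>1-\kappa$.

**(C3)** For every $\epsilon>0$, $P\{Z_n(\Theta)<e^{-(1+\epsilon)r_n}\}\le e^{-s_n}$ for all large $n$.

Here $\alpha(j)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $\ell\ge1$, $A\in\sigma(X_t:t\le\ell)$ and $B\in\sigma(X_t:t\ge\ell+j)$. Geometric mixing always suffices, and the postulated laws need not mix. Condition (C3) asks for enough prior mass near the best model. It can be checked as follows.

**Lemma 2.** *(a) If $h=0$, then (C3) holds provided that, for large $n$, there are sets $B_n$ with*
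$$-\log\pi(B_n)+L_n^{-1}\sup_{\theta\in B_n}\log E[R_n(\theta)^{-L_n}]\le r_n.$$
*In particular, it holds with $\kappa=1/2$ if the prior has an atom at $P$. The same is true in an iid finite-dimensional exponential family, if $P$ is an interior point near which the prior density is bounded away from zero.*

*(b) If $h>0$, then (C3) holds provided that $\operatorname{Var}\log R_n(\theta)=O(n)$ for each $\theta\notin I$.*

## 4 Upper bounds for the averaged versions of $FDR$ and $FNR$

**Definition 3.** A statement holds *for most $n$* if the set $\mathcal N$ on which it fails has logarithmic density zero, that is, $\sum_{n\in\mathcal N,\,n\le x}1/n=o(\log x)$.

### 4.1 The well specified setup

**Theorem 4.** *Let $h=0$, and assume (A1), (A2) and (C1)–(C3). Then, for every $\epsilon>0$,*
$$\mathcal E_n\le e^{-(1-\epsilon)s_n}\quad\text{for most }n.$$
*Moreover, along all sample sizes, $n^{-(1-\kappa)}\log\mathcal E_n\to-\infty$.*

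### 4.2 The misspecified setup

**Theorem 5.** *Let $h>0$, and assume (A1), (A2) and (C1)–(C3). Then, for every $\epsilon>0$,*
$$\mathcal E_n\le(\log n)^{-\lceil J/h\rceil+\epsilon}\quad\text{for most }n.$$
*If in addition $P$ and all $P_\theta$ are iid, then*
$$\mathcal E_n\le(\log n)^{-1-J/h+\epsilon}\quad\text{for most }n.$$

**Remark 6.** Equation (3.1) has an informal explanation. A block of $b$ observations typically supplies about $Hb$ units of log-evidence against $\Theta^{tc}$. One successful block of length $b=(r_n+s_n)/H$ therefore offsets the factor $e^{-r_n}$ in the denominator of $W_n$ and leaves $e^{-s_n}$. Almost sure convergence forces a typical block to fail with probability at most about $1/\log b$. All $n/b$ blocks then fail with probability at most about $\exp(-nL_n/b)$. Equating the two errors gives (3.1).

**Remark 7.** The proofs bound $EW_n$. They use nothing about $\Theta^{tc}$ except that $\limsup n^{-1}\log Z_n(\Theta^{tc})\le-H$ almost surely. Under (C2) and (C3), the same bounds therefore hold for the expected posterior probability of any set with this property.

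## 5 Lower bounds and sharpness of the rates

Fix a sequence $(\beta_n)$ satisfying (A1). An *example* consists of a true law, a model, a prior and hypotheses that satisfy (S1)–(S7), (A2) and (C1)–(C3).

**Definition 8.** An example *has error at least $x$ at sample size $n$* if the following hold for every $m_n\ge2$:

1. Every non-randomized procedure has $pBFDR+pBFNR\ge x$.
2. The non-marginal procedure has $P(\hat{\mathbf d}\ne\mathbf d^t)\ge x$ for every choice of groups.

In particular, $\mathcal E_n\ge x$. Our first result matches Theorem 4 and the iid part of Theorem 5.

**Theorem 9.** *For every admissible $(h,J,\kappa,\rho)$ there is an example, with iid truth and models, that has error at least $e^{-(1+\epsilon)s_n}$ for every $\epsilon>0$ and all large $n$. When $\kappa=1/2$, its prior has an atom at $P$.*

The integer exponent in Theorem 5 is also exact. It can occur with independent data, provided that the postulated models are dependent.

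**Theorem 10.** *For all $h,J>0$ there is an example, with iid truth and stationary models, that has error at least $(\log n)^{-\lceil J/h\rceil-\epsilon}$ for every $\epsilon>0$ and all large $n$.*

Finally, the exceptional sample sizes cannot be dispensed with.

**Theorem 11.** *For every admissible $(h,J,\kappa,\rho)$ and every sequence $\omega_n\to\infty$, there is an example, with iid truth and models, that has error at least $\exp(-\omega_nn^{1-\kappa})$ for infinitely many $n$.*

So the last assertion of Theorem 4 is optimal. When $h>0$, no rate at all is valid along the full sequence of sample sizes.

**Remark 12.** The slow rates do not come from the weak form of uniformity in (S5). In each example of this section there are sets $\mathcal G_n'$ whose complements have prior mass at most $e^{-(H-o(1))n}$, with the following property. Almost surely, for large $n$, the equality $n^{-1}\log R_n(\theta)=-h(\theta)$ holds for every $\theta\in\mathcal G_n'$. See Section S-3.1.

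## 6 Illustration in covariate selection with autoregressive responses

The examples of Section 5 use some parameters with infinite KL-divergence, and some distinct parameters with the same law. We now show that slow rates also arise in a Gaussian regression with neither feature. Let
$$x_t=\psi x_{t-1}+u_t+\varepsilon_t,\qquad z_{it}=u_t+\Delta_{it},\qquad i\ge1,$$
where $x_0=0$ and $|\psi|<1$ is known. The variables $u_t$ and $\varepsilon_t$ are standard normal, and all $u_t,\varepsilon_t,\Delta_{it}$ are independent. Thus each covariate is an imperfect measurement of the signal $u_t$.

The first two covariates have errors $\Delta_{1t}\sim N(0,2h)$ and $\Delta_{2t}\sim N(0,2H)$. The others are exact apart from rare gross errors. For $k\ge3$, put
$$b_k=\lceil e^{k/\log k}\rceil,\qquad\lambda_k=\frac{\log(k\log^2k)}{b_k}.\tag{6.1}$$
Let $\Delta_{kt}$ equal $c_k=4k^2\sqrt{(1+H)/\xi_k}$ with probability $\xi_k=1-e^{-\lambda_k}$, and zero otherwise.

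The postulated model gives the covariates their true law and sets
$$x_t=\psi x_{t-1}+\sum_i\theta_iz_{it}+\varepsilon_t.$$
We test $H_{0i}:\theta_i=0$. The parameter space consists of the unit vectors, and we identify the $i$-th with $i$. The prior gives mass $1/3$ to each of $1$ and $2$. It divides the remainder among $k\ge3$ in proportion to $e^{-Hb_k}$. The observations $X_t=(x_t-\psi x_{t-1},z_{1t},z_{2t},\dots)$ are iid under the truth and under every model.

**Theorem 13.** *For $h\ge0$ and $J=H-h>0$, this setup is an example, with $\kappa=1/2$ if $h=0$. All its KL-divergence rates are finite. Under (A1), the non-marginal procedure satisfies*
$$P(\hat{\mathbf d}\ne\mathbf d^t)\ge(\log n)^{-1-J/h-o(1)}\quad\text{if }h>0,$$
$$pBFDR\ge\exp\{-(2+o(1))\sqrt{Jn\log\log n}\}\quad\text{if }h=0.$$

The first bound attains the worst-case exponent of Theorem 5. The second attains that of Theorem 4 up to a factor of two. The cause is that a contaminated covariate fits perfectly until its first gross error is observed.

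## 7 Summary and conclusion

Under (C2) and (C3), almost sure exponential posterior convergence yields rates for the averaged errors of CB at most sample sizes. These rates are sharp, including the constants in their exponents. They depend on neither the number of hypotheses nor the groups. Under misspecification, the posterior errors may decay exponentially on almost every sample path while the probability of a wrong decision decays only like a power of $\log n$.

These are worst-case results, and particular models can converge much faster. Our upper bounds do not cover non-stationary models, such as the fixed-design regression of CB. We have also not given a separate lower bound for $mpBFNR$.

# Supplementary Material

## S-1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Choose $c>0$ with $c\le\beta_n\le1-c$ for large $n$, and suppose that $W_n<c$. We compare the $i$-th terms of $f_{\beta_n}(\mathbf d)$ and $f_{\beta_n}(\mathbf d^t)$. They are equal if the configurations agree on $G_i$.

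Otherwise, the term for $\mathbf d$ is zero if $d_i=0$, and at most $W_n-\beta_n<0$ if $d_i=1$. The term for $\mathbf d^t$ is zero if $d_i^t=0$, and at least $1-W_n-\beta_n>0$ if $d_i^t=1$. So the term for $\mathbf d^t$ is never smaller, and it is strictly larger when $d_i\ne d_i^t$. Hence $\hat{\mathbf d}=\mathbf d^t$, and the four conditional errors are at most $W_n$.

On $\{W_n\ge c\}$ these errors are at most $1\le W_n/c$. Also $P(\hat{\mathbf d}\ne\mathbf d^t)\le EW_n/c$. By (A2), both conditioning events contain $\{W_n<c\}$, whose probability tends to one. So $C=2/c$ works. ∎

**Proof of Lemma 2.** (a) Jensen's inequality for the normalized prior on $B_n$ gives $E[Z_n(\Theta)^{-L_n}]\le e^{L_nr_n}$. By Markov's inequality, the probability in (C3) is at most $e^{-\epsilon L_nr_n}$. This suffices, because $s_n\le\sqrt{HnL_n}=o(L_nr_n)$.

For an atom at $P$, take $B_n$ to be that atom. In an exponential family, take the ball of radius $1/n$ around the true natural parameter. Then $-\log\pi(B_n)=O(\log n)$, and a Taylor expansion of the cumulant function gives $\log E[R_n(\theta)^{-L_n}]=O(L_n^2/n)$ on $B_n$.

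(b) For $K$ large enough, the set
$$B=\{\theta:E\log R_n(\theta)\ge-(1+\epsilon/2)hn\text{ and }\operatorname{Var}\log R_n(\theta)\le Kn\text{ for all }n\ge K\}$$
has positive prior mass. Let $Y_n$ be the prior average of $\log R_n$ over $B$. Jensen's inequality gives $\log Z_n(\Theta)\ge\log\pi(B)+Y_n$ and $\operatorname{Var}Y_n\le Kn$. By Chebyshev's inequality, the probability in (C3) is $O(1/n)$. This is eventually smaller than $e^{-s_n}=(\log n)^{-H/h+o(1)}$. ∎

## S-2 Proofs of Theorems 4 and 5

By Lemma 1 it suffices to bound $EW_n$. Fix $\epsilon\in(0,1)$. We may assume that $\gamma\le1$ in (C2). Intervals below are intervals of integers.

### S-2.1 Reduction to a testing problem

The measure $M=\int_{\Theta^{tc}}P_\theta\,d\pi$ is stationary. Let $\bar f_\ell$ be the density of its first $\ell$ coordinates, and put
$$C_\ell=\{\bar f_\ell\le e^{-(1-\epsilon)H\ell}p_\ell\}.$$
Call an interval of length $\ell$ *good* if the vector of observations indexed by it lies in $C_\ell$. By (C1), almost surely $[1,\ell]$ is good for all large $\ell$. Let $u(b,n)$ be the $P$-probability that $[1,n]$ contains no good interval of length at least $b$.

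The next bound applies the testing argument of Schwartz (1965) and Barron (1988) to all intervals at once.

**Lemma S-1.** *For all $b$ and all large $n$,*
$$EW_n\le u(b,n)+e^{-s_n}+n^2\exp\{(1+\epsilon)r_n-(1-\epsilon)Hb\}.\tag{S.1}$$

**Proof.** Let $T$ be the event that $[1,n]$ contains a good interval of length at least $b$. By stationarity, a given interval of length $\ell$ is good with $M$-measure $\int_{C_\ell}\bar f_\ell\le e^{-(1-\epsilon)H\ell}$. Hence
$$E[Z_n(\Theta^{tc})1_T]\le M(T)\le n^2e^{-(1-\epsilon)Hb}.$$
Now use (C3) and take expectations in
$$W_n\le1_{T^c}+1\{Z_n(\Theta)<e^{-(1+\epsilon)r_n}\}+e^{(1+\epsilon)r_n}Z_n(\Theta^{tc})1_T.\qquad∎$$

### S-2.2 A converse Borel-Cantelli lemma

Put
$$q(b)=u(b,\lfloor(1+\epsilon)b\rfloor),\qquad Q_k=\max_{k!\le b<(k+1)!}q(b).$$
Since $q(b)\le P([1,b]\text{ is not good})$, we have $q(b)\to0$.

The events that $[1,b]$ is not good may all depend strongly on the first few observations, so their probabilities need not be summable along any prescribed sequence. We remove this dependence by moving the left endpoint of the interval.

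**Lemma S-2.** $\sum_kQ_k<\infty$.

**Proof.** It suffices to sum over large $k$ with $Q_k\ge2^{-k}$. For such $k$, let $b$ attain $Q_k$, and put $B=\lfloor(1+\epsilon)b\rfloor$ and $g=\lfloor\epsilon b/k\rfloor\ge1$.

For $0\le j\le k$, let $D_j$ be the event that none of the intervals $[s,B]$ with $jg<s\le kg$ is good. These intervals have length at least $B-kg+1>b$. Therefore
$$2^{-k}\le Q_k\le P(D_0)\le P(D_1)\le\dots\le P(D_k)=1.$$
It follows that $P(D_{j+1})\le2P(D_j)$ for some $j<k$.

Both $D_j$ and $D_{j+1}$ depend only on times after $jg$. Translate them to the left by $jg$, and call the results $A_k\subseteq A_k'$. By stationarity,
$$P(A_k)\ge Q_k,\qquad P(A_k')\le2P(A_k).$$
The construction gives three further properties.

- On $A_k$ the interval $[1,B-jg]$, of length at least $k!$, is not good.
- $A_k$ depends only on times up to $2(k+1)!$.
- $A_k'$ depends only on times $t\ge g+1>\epsilon(k-1)!$.

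For all other $k$, set $A_k=A_k'=\emptyset$. By the first property, almost surely only finitely many $A_k$ occur. Choose $k_0\ge1+3/\epsilon$ with $P(\bigcup_{k\ge k_0}A_k)\le1/4$, and put $F_k=\bigcup_{k_0\le i\le k-3}A_i$.

The event $F_k$ depends only on times up to $2(k-2)!$. For $k\ge k_0$, it is therefore separated from $A_k'$ by at least $(k-2)!$ time units. Thus
$$P(A_k\cap F_k)\le P(A_k')P(F_k)+\alpha((k-2)!)\le\tfrac12P(A_k)+\alpha((k-2)!).$$
This gives $P(A_k)\le2P(A_k\setminus F_k)+2\alpha((k-2)!)$. A sample point belongs to at most three of the sets $A_k\setminus F_k$ with $k\ge k_0$. Hence
$$\sum_{k\ge k_0}P(A_k)\le6+2\sum_{k\ge k_0}\alpha((k-2)!)<\infty.\qquad∎$$

### S-2.3 Combining the blocks

We space the blocks in a Cantor-like pattern, a device we take from Merlevède, Peligrad and Rio (2011).

**Lemma S-3.** *Let $b=n^{\kappa+o(1)}$ be integers such that $N=\lfloor n/((1+2\epsilon)b)\rfloor\ge1$. Put $\delta=\max\{q(b),1/\log n\}$. Then $u(b,n)\le(2\delta)^N$ for all large $n$.*

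**Proof.** Let $g=\lceil b/\log^2n\rceil$. Define $\ell_1=\lfloor(1+\epsilon)b\rfloor$ and, for $j\ge2$,
$$\ell_j=\ell_{\lfloor j/2\rfloor}+\ell_{\lceil j/2\rceil}+jg.$$
By induction, $\ell_j\le j\ell_1+jg\lceil\log_2j\rceil$. So $\ell_N\le n$ for large $n$.

For $2\le j\le N$ we have
$$(jg)^\gamma/j\ge(Ng)^\gamma/N=n^{\gamma-(1-\kappa)+o(1)}.$$
Hence (C2) gives $\alpha(jg)\le\frac14(\log n)^{-j}\le\frac14(2\delta)^j$ for all these $j$, once $n$ is large. By stationarity and mixing,
$$u(b,\ell_j)\le u(b,\ell_{\lfloor j/2\rfloor})\,u(b,\ell_{\lceil j/2\rceil})+\alpha(jg).$$
Starting from $u(b,\ell_1)\le\delta$, induction yields $u(b,\ell_j)\le\frac12(2\delta)^j$ for $j\le N$. ∎

### S-2.4 Choice of the block length

Put $t_n=r_n+s_n$ and
$$b=b(n)=\left\lceil\frac{(1+2\epsilon)t_n}{(1-\epsilon)H}\right\rceil.$$
The sequence $b(n)$ is nondecreasing. It is of order $\sqrt{nL_n}$ if $\kappa=1/2$, and of order $n^\kappa$ otherwise. The last term of (S.1) is at most $n^2e^{-s_n-\epsilon t_n}$. Using also (3.1), we get, for large $n$,
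$$EW_n\le u(b,n)+2e^{-s_n},\qquad\frac nb\sim\frac{1-\epsilon}{1+2\epsilon}\,\frac{s_n}{L_n}.\tag{S.2}$$

Define $k(n)$ by $k(n)!\le b(n)<(k(n)+1)!$. Then $\log k(n)\sim L_n$ and $k(n)\log k(n)=O(\log n)$. Let $\mathcal K=\{k:Q_k>1/k\}$, and call $n$ *regular* if $k(n)\notin\mathcal K$. Along regular $n$,
$$2\max\{q(b),1/\log n\}\le e^{-(1-o(1))L_n}.\tag{S.3}$$

We claim that most $n$ are regular. Lemma S-2 gives $\sum_{k\in\mathcal K}1/k<\infty$, so $|\mathcal K\cap[1,k]|=o(k)$ by Kronecker's lemma. If $n<n'$ and $k(n)=k(n')=k$, then $b(n')/b(n)\le k+1$, and hence $n'/n=O(k^2)$. The sum of $1/n$ over $\{n:k(n)=k\}$ is therefore $O(\log k)$. Consequently the sum of $1/n$ over irregular $n\le x$ is
$$O(1)+o(k(x))\,O(\log k(x))=o(\log x).$$

### S-2.5 Proof of Theorem 4

Here $n/b\to\infty$. By Lemma S-3, (S.2) and (S.3), along regular $n$,
$$EW_n\le\exp\left\{-\left(\frac{1-\epsilon}{(1+2\epsilon)^2}-o(1)\right)s_n\right\}.$$
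Since $\epsilon$ is arbitrary, the first assertion follows.

For the second, take $\epsilon=1/2$ and $b=\lceil Kn^\kappa\rceil$ with $K>3\rho/H$. In Lemma S-3 we now have $N\sim n^{1-\kappa}/(2K)$ and $\delta\to0$ along all $n$. So $n^{-(1-\kappa)}\log u(b,n)\to-\infty$. Also $s_n/n^{1-\kappa}\to\infty$ and $\kappa\ge1-\kappa$. Thus (S.1) gives
$$\limsup_n n^{-(1-\kappa)}\log EW_n\le-(KH-3\rho)/2.$$
Let $K\to\infty$. ∎

### S-2.6 Proof of Theorem 5

Take $b$ as in Section S-2.4. Here $s_n/L_n\to H/h>1$. For small $\epsilon$, the ratio $n/((1+2\epsilon)b)$ converges to a number just below $H/h$. So in Lemma S-3 we eventually have $N=\lceil H/h\rceil-1=\lceil J/h\rceil$. The first bound follows from (S.2) and (S.3), since $e^{-s_n}=(\log n)^{-H/h+o(1)}$ is of smaller order.

In the iid case, arrange $1,\dots,n$ on a circle and allow arcs in place of intervals. There are $n^2$ arcs, counted by starting point and length, and $M$ is exchangeable. Hence (S.1) and (S.2) remain true with $u(b,n)$ replaced by the probability $u^\circ$ that no arc of length at least $b$ is good.

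We use the following inequality of Finner (1992). Suppose that the nonnegative functions $\phi_i$ depend on subsets of a finite family of independent variables, and that each variable belongs to at most $B$ of the subsets. Then
$$E\prod_i\phi_i\le\prod_i(E\phi_i^B)^{1/B}.$$

Take $B=\lfloor(1+\epsilon)b\rfloor$, which is less than $n$ for small $\epsilon$ and large $n$. Let $\phi_i$ indicate that the arc of length $B$ starting at $i$ contains no good arc of length at least $b$. Then $E\phi_i=q(b)$, and each observation lies in exactly $B$ of these $n$ arcs. Therefore $u^\circ\le q(b)^{n/B}$. The limit of $n/B$ tends to $H/h=1+J/h$ as $\epsilon\downarrow0$, so (S.3) completes the proof. ∎

## S-3 Proofs of Theorems 9, 10 and 11

The examples use models that fit well until a rare observation refutes them. Such models also drive the inconsistency example of Barron, Schervish and Wasserman (1999). Here their prior weights are tuned so that exponential convergence is just preserved. In Theorem 9, the factor $\log\log n$ is the one in the law of the iterated logarithm for minima of Robbins and Siegmund (1972).

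### S-3.1 A common construction

Let $P$ be the law of iid standard exponential variables. For real $y$, let $P^y$ be the law obtained by adding $y$ to every observation. Its likelihood ratio is
$$e^{ny}\,1\{\min_{t\le n}X_t\ge y\}.$$
For $y\le0$ this equals $e^{ny}$ almost surely, and the KL-divergence rate is $-y$.

A parameter consists of a law and a binary sequence $(\theta_1,\theta_2,\dots)$. We test $H_{0i}:\theta_i=0$. The prior has three parts, each of mass $1/3$.

1. The sequence is $(1,0,0,\dots)$ and the law is $P^{-\eta}$. Take $\eta=0$ if $\kappa=1/2$, and $\eta=h$ if $\kappa=1$. Otherwise, give $\eta$ the positive stable distribution with Laplace transform $z\mapsto e^{-\rho z^\kappa}$.
2. The sequence is $(0,0,0,\dots)$ and the law is $P^{-H}$.
3. An index $k\ge k_0$ is drawn with probability $ce^{-a_k}$, where $c$ is a normalizing constant. The law is a stationary law $\mathcal D_k$, which we call a *decoy*. The sequence is $(0,0,0,\dots)$ or $(0,1,1,\dots)$, with equal probabilities.

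Write $R_n(k)$ for the likelihood ratio of $\mathcal D_k$. In each application there will be strictly increasing integers $b_k$ and almost surely finite times $T_k$ with these properties.

**(D1)** $a_k\sim Hb_k$.

**(D2)** $R_n(k)=0$ for $n\ge T_k$, and $\sum_kP(T_k>b_k)<\infty$.

**(D3)** $\max_{n\le b_k}R_n(k)\le e^{o(b_k)}$, with a non-random bound.

The first part of the prior contributes $\frac13e^{-r_n'}$ to $Z_n(\Theta)$. Here $r_n'=0$ if $\kappa=1/2$, and $r_n'=r_n$ otherwise. In all cases $r_n'=r_n-o(t_n)$, where $t_n=r_n+s_n$.

**Lemma S-4.** *Under (D1)–(D3), the construction is an example with the given $(h,J,\kappa,\rho)$. Suppose that, along a sequence of sample sizes, there are indices $k=k(n)$, events $F_n$ and constants $\Lambda_n\to\infty$ such that*
$$\log R_n(k)-a_k+r_n'\ge\Lambda_n\quad\text{on }F_n.\tag{S.4}$$
*Then the example has error at least $P(F_n)/5$ for all large $n$ in that sequence.*

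**Proof.** By (D2), the decoys have infinite KL-divergence rate. The essential infimum of $\eta$ is $h$. So $\Theta^t$ is the first part of the prior, $\mathbf d^t=(1,0,0,\dots)$ and $h(\Theta^{tc})=H$. Conditions (A2), (C2) and (C3) are immediate.

Off the decoys, $n^{-1}\log R_n(\theta)=-h(\theta)$ exactly. On each decoy, $R_n$ is eventually zero. Hence (S1)–(S7) hold with $\mathcal G_n=\Theta$ and any $\varsigma$.

By the Borel-Cantelli lemma, almost surely $T_k\le b_k$ for all but finitely many $k$. The remaining $T_k$ are finite. So for large $n$, every decoy with $b_k\le n$ has zero likelihood. By (D1) and (D3), the other decoys contribute at most
$$\sum_{k:\,b_k>n}e^{-(H-o(1))b_k}\le e^{-(H-o(1))n}.$$
The second part of the prior contributes exactly $\frac13e^{-Hn}$. This proves (C1). It also proves Remark 12, with $\mathcal G_n'$ obtained by deleting the decoys with $b_k>n$.

Let $V_n$ be the posterior probability of the decoys. For large $n$ we have $r_n'\le Hn$, so (S.4) gives $V_n\ge1-(2/c)e^{-\Lambda_n}$ on $F_n$. For $i\ge2$ we have $v_{in}=V_n/2$. Every procedure therefore satisfies
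$$FDR_{\mathbf X_n}+FNR_{\mathbf X_n}\ge\frac1{m_n}\sum_{i=1}^{m_n}\min\{v_{in},1-v_{in}\}\ge\frac{V_n}4.$$
Each conditional error vanishes off its conditioning event, so conditioning cannot reduce its expectation. This proves the first requirement of Definition 8.

For the second, on $F_n$ and for large $n$,
$$f_{\beta_n}(\mathbf d^t)\le1-V_n-\beta_n<0=f_{\beta_n}(\mathbf 0).$$
Hence $\hat{\mathbf d}\ne\mathbf d^t$ on $F_n$. ∎

### S-3.2 Proof of Theorem 9

Take $b_k$ and $\lambda_k$ from (6.1). They satisfy
$$b_{k-1}/b_k=1-O(1/\log k),\qquad\log\log b_k\sim\log k.\tag{S.5}$$
Let $a_k=Hb_k$ and $\mathcal D_k=P^{\lambda_k}$. Let $T_k$ be the first $t$ with $X_t<\lambda_k$. Then $P(T_k>n)=e^{-n\lambda_k}$. In particular, $P(T_k>b_k)=1/(k\log^2k)$. Also $R_n(k)\le k\log^2k$ for $n\le b_k$. So (D1)–(D3) hold.

Fix $\epsilon\in(0,1)$, and let $k=k(n)$ be the largest index with $a_k\le(1-\epsilon)t_n$. By (S.5), $a_k\sim(1-\epsilon)t_n$ and $\log k\sim L_n$. Hence (3.1) gives
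$$n\lambda_k\sim\frac{HnL_n}{(1-\epsilon)t_n}=\frac{s_n}{1-\epsilon}.$$
On $F_n=\{T_k>n\}$, for large $n$,
$$\log R_n(k)-a_k+r_n'\ge s_n-(1-\epsilon)t_n+r_n-o(t_n)=(\epsilon-o(1))t_n.$$
So (S.4) holds, and $P(F_n)=\exp\{-(1+o(1))s_n/(1-\epsilon)\}$. The example does not depend on $\epsilon$, which is arbitrary. ∎

### S-3.3 Proof of Theorem 10

Keep $b_k$ from (6.1), take $k_0$ large, and put
$$g_k=\lfloor b_k/\log k\rfloor,\qquad\ell_k=b_k-g_k,\qquad a_k=Hb_k\{1-(\log k)^{-1/2}\}.$$
Choose a set $S_k$ with $P(X_1\in S_k)=1/(b_kk\log^2k)$. Call an observation in $S_k$ a *mark*. Under $P$, a stretch of $g_k$ observations contains a mark with probability
$$\delta_k\sim\frac1{k\log^3k}.$$

To define $\mathcal D_k$, draw a phase $\varphi$ uniformly from $\{0,\dots,\ell_k-1\}$. Call the intervals $(\varphi+j\ell_k-g_k,\ \varphi+j\ell_k]$, $j\in\mathbb Z$, *slots*. Outside the slots, generate independent standard exponential variables. Independently in each slot, generate them conditionally on the slot containing a mark. The uniform phase makes this process stationary, and we restrict it to positive times.

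Given the phase, the likelihood ratio is a product over the slots that meet $[1,n]$. Every factor is at most $1/\delta_k$. A slot contained in $[1,n]$ contributes $1/\delta_k$ if it has a mark, and zero otherwise. At most three slots meet $[1,b_k]$, so (D3) holds.

Let $T_k$ be the first time at which a run of $b_k$ observations without a mark is completed. It is almost surely finite. Such a run contains a whole slot for every phase, so $R_n(k)=0$ for $n\ge T_k$. Moreover,
$$P(T_k>b_k)\le b_kP(X_1\in S_k)=\frac1{k\log^2k}.$$
Thus (D1) and (D2) hold as well.

Let $N=\lceil J/h\rceil$, so that $(N+1)h\ge H$. Given large $n$, let $k$ be the smallest index with $(N+1)\ell_k-g_k\ge n$. By minimality and (S.5),
$$n\ge(N+1)b_k\{1-O(1/\log k)\}\ge N\ell_k.$$
For phase zero, exactly $N$ slots therefore meet $[1,n]$, and all of them are contained in it. Let $F_n$ be the event that each of these slots has a mark. Then
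$$P(F_n)=\delta_k^N=(\log n)^{-N+o(1)}.$$
On $F_n$, phase zero alone gives $R_n(k)\ge1/b_k$. Since $r_n'=hn$,
$$\log R_n(k)-a_k+r_n'\ge-\log b_k+Hb_k\{(\log k)^{-1/2}-O(1/\log k)\}\to\infty.$$
Lemma S-4 completes the proof. ∎

### S-3.4 Proof of Theorem 11

Choose sample sizes $n_k$ growing so fast that $\log k=o(\omega_{n_k})$ and that the integers $b_k=\lceil\rho n_k^\kappa/(2H)\rceil$ are strictly increasing. Put
$$a_k=Hb_k,\qquad\lambda_k=\frac{2\log k}{b_k},\qquad\mathcal D_k=P^{\lambda_k}.$$
With $T_k$ defined as in Section S-3.2, we have $P(T_k>b_k)=k^{-2}$, and $R_n(k)\le k^2$ for $n\le b_k$. So (D1)–(D3) hold.

At $n=n_k$, take $F_n=\{T_k>n\}$. Then
$$-\log P(F_n)=n\lambda_k\sim(4H/\rho)\,n^{1-\kappa}\log k=o(\omega_nn^{1-\kappa}).$$
On $F_n$, the left side of (S.4) equals $n\lambda_k-a_k+r_n'$. If $\kappa=1/2$, this tends to infinity because $a_k=o(n\lambda_k)$. If $\kappa>1/2$, it does so because $r_n'-a_k\sim r_n/2$. Lemma S-4 applies in both cases. ∎

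## S-4 Proof of Theorem 13

### S-4.1 Verification of the assumptions

Since $\sum_k\xi_k<\infty$, almost surely $z_{kt}=u_t$ for all but finitely many $k$. So $u_t$ is a function of the covariates, and
$$\log R_n(i)=\sum_{t=1}^n\left(\Delta_{it}\varepsilon_t-\tfrac12\Delta_{it}^2\right).$$
Hence $h(1)=h$, $h(2)=H$, and $h(k)=8(1+H)k^4>H$ for $k\ge3$. It follows that $\mathbf d^t=(1,0,0,\dots)$. Conditions (S1)–(S4), (A2) and (C2) hold, and Lemma 2 gives (C3).

We turn to (C1). Let $\sigma_{kj}$ be the time of the $j$-th gross error of covariate $k$. Let $U_{kj}$ be the sum of the $\varepsilon_t$ at its first $j$ gross errors. The maximal ergodic inequality states that, for iid integrable $\zeta_i$,
$$P\Big(\sup_j j^{-1}\sum_{i\le j}|\zeta_i|>x\Big)\le E|\zeta_1|/x.$$
Also $P(\sigma_{k1}>b_k)=1/(k\log^2k)$. By the Borel-Cantelli lemma, almost surely, for all large $k$ and all $j\ge1$,
$$\sigma_{k1}\le b_k,\qquad\sigma_{kj}\le jk^2/\xi_k,\qquad U_{kj}\le jk^2.$$

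Fix such a $k$, and let $j$ be its number of gross errors up to time $n$. Since $c_k\ge4k^2$,
$$\log R_n(k)\le jc_k(k^2-c_k/2)\le-jc_k^2/4\le0.$$
If $n\ge b_k$, then $j\ge1$ and $n<\sigma_{k,j+1}\le2jk^2/\xi_k$. In that case
$$\log R_n(k)\le-2(1+H)k^2n\le-Hn.$$
The indices with $b_k>n$ have total prior mass $O(e^{-Hn})$. The finitely many exceptional indices obey the strong law, with $h(k)>H$. Altogether, $Z_n(\{3,4,\dots\})=O(e^{-Hn})$ almost surely. The strong law for models 1 and 2 now gives (C1).

Take $\mathcal G_n=\{1,\dots,n+2\}$. These sets are finite, and the prior mass of their complements decays faster than any exponential. So (S5) and (S7) hold. For each $n$, both $t^{-1}\log Z_t(\mathcal G_n)$ and $t^{-1}\log Z_t(\Theta)$ tend to $-h$, and the first is at most the second. Hence $\tau(\mathcal G_n,\delta)\le\tau(\Theta,\delta)<\infty$, which gives (S6).

### S-4.2 The lower bounds

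The event $F=\{\sigma_{k1}>n\}$ has probability $e^{-n\lambda_k}$, and $R_n(k)=1$ on it. It is independent of $(R_n(i))_{i\ne k}$.

Suppose that $h>0$, and fix $\epsilon\in(0,1/2)$. Let $k$ be the largest index with $Hb_k\le(1-2\epsilon)hn$. By (S.5),
$$n\lambda_k\sim\frac{HL_n}{(1-2\epsilon)h}.$$
The event $\{R_n(1)\le e^{-(1-\epsilon)hn}\}$ is independent of $F$, and its probability tends to one. On the intersection, $v_{1n}=O(e^{-\epsilon hn})$. So $f_{\beta_n}(\mathbf d^t)<0$ and $\hat{\mathbf d}\ne\mathbf d^t$ there, for large $n$. Letting $\epsilon\downarrow0$ proves the first bound.

Suppose that $h=0$, so that $H=J$ and $R_n(1)=1$. Let $k$ be the largest index with $Jb_k\le\sqrt{JnL_n}$. Then both $Jb_k$ and $n\lambda_k$ are asymptotic to $\sqrt{JnL_n}$. The event $\{Z_n(\Theta\setminus\{1,k\})\le1/n\}$ is independent of $F$, and its probability tends to one by (C1).

On the intersection, $W_n$ tends to zero uniformly and is at least a constant multiple of $e^{-Jb_k}$. By the proof of Lemma 1, $\hat{\mathbf d}=\mathbf d^t$ there, and so $FDR_{\mathbf X_n}=W_n$. Thus $pBFDR$ is at least a constant multiple of $e^{-Jb_k-n\lambda_k}$, which is the second bound. ∎

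## References

Barron, A. (1988). The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical Report 7, Department of Statistics, University of Illinois.

Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Annals of Statistics*, 27, 536–561.

Chandra, N. K. and Bhattacharya, S. (2019). Non-marginal decisions: a novel Bayesian multiple testing procedure. *Electronic Journal of Statistics*, 13, 489–535.

Chandra, N. K. and Bhattacharya, S. (2020a). Asymptotic theory of dependent Bayesian multiple testing procedures under possible model misspecification. arXiv:1611.01369.

Chandra, N. K. and Bhattacharya, S. (2020b). High-dimensional asymptotic theory of Bayesian multiple testing procedures under general dependent setup and possible misspecification. arXiv preprint, May 2020.

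Choi, T. and Ramamoorthi, R. V. (2008). Remarks on consistency of posterior distributions. *IMS Collections*, 3, 170–186.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1893–1901.

Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Annals of Statistics*, 34, 837–877.

Merlevède, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probability Theory and Related Fields*, 151, 435–474.

Mildner, T. (2026). Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214.

Müller, P., Parmigiani, G., Robert, C. and Rousseau, J. (2004). Optimal sample size for multiple testing: the case of gene expression microarrays. *Journal of the American Statistical Association*, 99, 990–1001.

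Robbins, H. and Siegmund, D. (1972). On the law of the iterated logarithm for maxima and minima. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 3, 51–70.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4, 10–26.

Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electronic Journal of Statistics*, 3, 1039–1074.

Walker, S. (2004). New approaches to Bayesian consistency. *Annals of Statistics*, 32, 2028–2043.

Xing, Y. and Ranneby, B. (2008). Both necessary and sufficient conditions for Bayesian exponential consistency. arXiv:0812.1084.
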